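# Weisfeiler and Leman Pay for Their Loops: Tight Lower Bounds for the Loopy Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many messages the $r$-loopy Weisfeiler-Leman test ($r$-ℓWL) needs in order to outperform $k$-WL. If it separates two graphs that $k$-WL does not, then each of them has a node that aggregates at least $2^{k-2}$ paths. This holds for every $r$ and every depth, however sparse the graphs are, and a bounded-degree example shows that $2^{O(k)}$ paths suffice. The lower bound extends to chordless cycles, to open paths, and to much stronger path encoders. We also find the exact level at which the hierarchy becomes complete on graphs of treewidth two: it is $r=2h-2$, where $h$ bounds the length of the induced cycles. On planar $n$-node graphs of treewidth three with $h=4$, level $2n/3-6$ can be necessary.

## 1 Introduction

Message passing networks separate no more graphs than the Weisfeiler-Leman (WL) test (Xu et al., 2019; Morris et al., 2019). The higher-order tests $k$-WL are stronger, but they color all $k$-tuples of nodes. A popular alternative is to keep one color per node and let each node collect messages from a list of paths or cycles.

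The loopy hierarchy of Paolino et al. (2024) is a clean instance of this idea. In $r$-ℓWL, a node reads the colors along every cycle through it that has at most $r+2$ nodes. Paolino et al. prove that each level is strictly stronger than the previous one, and that some level $r=O(k^2)$ separates graphs that $k$-WL cannot. They also observe that the cost of a layer is governed by the number of listed paths, which is small on their molecular benchmarks.

Can the test be cheap and stronger than $k$-WL *on the same input*? A lower bound on $r$ does not settle this, because a graph may have very few cycles even when $r$ is large. A second question is whether, on graphs built from small rings, a low level already separates everything.

**Main Contributions.** We answer both questions with matching bounds. Call the largest number of paths aggregated by one node the *load*. We prove that surpassing $k$-WL requires load $2^{k-2}$ (Theorem 1) and is possible with load $2^{O(k)}$ (Theorem 2). Consequently, on graphs of load at most $M$, the WL dimension needed to match $r$-ℓWL is
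$$\Theta(\min\{r,\log M\}).$$
We then prove that $(2h-2)$-ℓWL identifies every graph of treewidth at most two whose induced cycles have length at most $h$ (Theorem 3). The level cannot be lowered for any $h\ge3$, and no bound in terms of $h$ exists at treewidth three (Theorem 4).

## 2 Related Work

Cycle counting by $k$-WL was studied by Fürer (2017) and Arvind et al. (2020). The dimension needed to count a pattern is governed by the largest treewidth of its homomorphic images (Neuen, 2024; Lanzinger and Barceló, 2024). For a cycle, this treewidth is linear in the length (Curticapean et al., 2017). These results already improve $r=O(k^2)$ to $r=\Theta(k)$, and we do not claim that improvement as new. Our subject is the load. Tahmasebi et al. (2020) prove cost lower bounds for representations that count all patterns of a given size. Our bound instead applies to every individual pair on which the test beats $k$-WL.

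The halving argument behind Theorem 1 is analogous to the size-width relation for tree-like resolution (Ben-Sasson and Wigderson, 2001). Charging one variable per individualized node is standard; Kiefer and Neuen (2024) use it to bound the WL dimension through the depth of individualization-refinement trees. Theorem 2 modifies the parity construction of Cai et al. (1992).

Graphs of treewidth two are identified by 3-WL (Kiefer and Neuen, 2022), and planar graphs by 4-WL (Kiefer et al., 2019), in the numbering used below. Node-based refinement is complete on outerplanar graphs after a graph transformation (Bause et al., 2025), and on connected outerplanar graphs with a root (Coste et al., 2026). Chen et al. (2025) prove completeness of $k$-hop subgraph networks on connected graphs in which *all* cycles are short, under an additional separability assumption when $k\ge2$. Theorem 3 assumes treewidth two but restricts only the induced cycles, and it applies to the unmodified test. Its proof follows the classical series-parallel reduction (Duffin, 1965).

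## 3 Preliminaries

### 3.1 Graphs and Graph Invariants

Graphs are finite, simple and undirected. They may carry node labels, although all our examples are unlabeled. We write $\mathcal N(v)$ for the set of neighbors of $v$. The *length* of a path or cycle is its number of edges. The *chordality* of a graph is the length of its longest induced cycle, or $0$ for a forest. A test *identifies* $G$ if it separates $G$ from every graph not isomorphic to $G$.

### 3.2 Weisfeiler-Leman and Counting Logic

Let $\mathsf C^k$ be first-order logic with counting quantifiers and $k$ reusable variables. Write $G\equiv_k H$ if $G$ and $H$ satisfy the same $\mathsf C^k$ sentences. For $k\ge2$, we number the tests so that $k$-WL fails to separate $G$ and $H$ exactly when $G\equiv_k H$ (Cai et al., 1992). In particular, 1-WL and 2-WL both correspond to $\equiv_2$ (Immerman and Lander, 1990). The folklore numbering is smaller by one.

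For a sequence $\mathbf p=(p_0,\dots,p_i)$ of nodes, $(G,\mathbf p)$ denotes $G$ with each $p_j$ *marked* by its own unary predicate $U_j$. Marks do not occupy variables.

## 4 Loopy Tests and Their Load

We first recall the test and name its cost parameter. Throughout, $r\ge1$.

**Definition 1.** A *loop* at $v$ is a sequence $(p_0,\dots,p_s)$ of distinct nodes with $p_0=v$ and $s\ge2$, in which consecutive nodes are adjacent and $p_s\in\mathcal N(v)$. Let $\mathcal L_r(v)$ be the set of loops at $v$ with at most $r+2$ nodes. The *load* of $G$ is $\lambda_r(G)=\max_v|\mathcal L_r(v)|$.

Deleting $p_0$ from these loops gives the path neighborhoods $\mathcal N_1(v),\dots,\mathcal N_r(v)$ of Paolino et al. Each cycle through $v$ contributes two loops, one per direction. For a coloring $c$, the *word* $c(\mathbf p)$ is the sequence of colors along $\mathbf p$.

**Definition 2** (Paolino et al., 2024). Starting from the node labels, $r$-ℓWL applies the update
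$$c^{(t+1)}(v)=\mathrm{HASH}\Big(c^{(t)}(v),\ \{\!\{c^{(t)}(u)\mid u\in\mathcal N(v)\}\!\},\ \{\!\{c^{(t)}(\mathbf p)\mid \mathbf p\in\mathcal L_r(v)\}\!\}\Big),$$
where HASH is injective. It *separates* two graphs if their multisets of colors differ at some iteration.

One might hope to gain more from each message, or to list other objects. The next definition allows both.

**Definition 3.** Let $\mathcal P(v)$ be one of the following families:

- the loops in $\mathcal L_r(v)$;
- the chordless loops in $\mathcal L_r(v)$;
- the paths of length $1,\dots,r$ that start at $v$.

The *marked $\mathcal P$-test* replaces the last multiset in Definition 2 by
$$\{\!\{\mathrm{WL}_1(G,c^{(t)},\mathbf p)\mid \mathbf p\in\mathcal P(v)\}\!\}.$$
Here $\mathrm{WL}_1(G,c^{(t)},\mathbf p)$ is the 1-WL equivalence class of the whole graph, colored by $c^{(t)}$ and with $\mathbf p$ marked.

Such a message determines the word of $\mathbf p$, its chords, and the distances between its nodes. Hence the marked $\mathcal L_r$-test is at least as powerful as $r$-ℓWL, including the variant with atomic types in the appendix of Paolino et al.

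## 5 Limits on the Expressivity of $r$-ℓWL

This section states the results and explains the main ideas. Complete proofs are in the appendix.

### 5.1 The Cost of Surpassing $k$-WL

**Theorem 1.** Let $k\ge4$ and $G\equiv_kH$. If $r$-ℓWL separates $G$ and $H$, then
$$\lambda_r(G)\ge2^{k-2}\quad\text{and}\quad\lambda_r(H)\ge2^{k-2}.$$
More generally, if a marked $\mathcal P$-test separates them, then each of the two graphs has a node $v$ with $|\mathcal P(v)|\ge2^{k-2}$.

The proof grows a loop one node at a time. Whether a partial loop can still be closed is a reachability question, so the logic can discard dead ends. If a continuation is the only one of its logical type, marking it costs no variable. If several continuations have the same type, one of them leads to at most half of the remaining loops, and we compare all the others with it. Thus a variable is spent only when the number of loops halves.

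The exponential rate is correct, already for the plain test.

**Theorem 2.** There is a constant $C$ such that, for every $k\ge2$, there are connected graphs $G\equiv_kH$ of maximum degree at most $7$ with the following properties. Each has at most $2^{Ck}$ cycles in total, and $r$-ℓWL separates them for every $r\ge Ck$.

Together, the theorems determine the trade-off between level, load and dimension.

**Corollary 1.** For $M\ge2$, let $\kappa(r,M)$ be the least $k\ge2$ such that $k$-WL separates every pair of graphs of load at most $M$ that $r$-ℓWL separates. Then
$$\kappa(r,M)\le\min\{r+2,\ \lfloor\log_2M\rfloor+3\}\qquad\text{and}\qquad\kappa(r,M)=\Theta(\min\{r,\log M\}).$$

### 5.2 Isomorphism Expressivity

A low level can still be complete on a restricted class. The following class contains all outerplanar graphs with small rings.

**Theorem 3.** Let $h\ge3$ and $r\ge2h-2$. Then $r$-ℓWL identifies every graph of treewidth at most two and chordality at most $h$.

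The competing graph is arbitrary, and there is no bound on degrees or on the lengths of non-induced cycles. Every induced cycle is already visible at level $h-2$, so one might expect that level to suffice. The next result shows that it does not, and that the treewidth bound is also necessary.

**Theorem 4.**

i) For every $h\ge3$, there are two graphs of treewidth two and chordality $h$ that $r$-ℓWL separates if and only if $r\ge2h-2$.

ii) For every $n\ge18$ divisible by $3$, there are two connected planar $n$-node graphs of treewidth three, maximum degree six and chordality four that $r$-ℓWL separates if and only if $r\ge2n/3-6$. At these levels their load is $2^{\Omega(n)}$.

In both cases, the lower levels fail even if every loop is annotated with all its chords.

The obstruction is handedness. Each graph has two parts shaped like pinwheels, which turn in the same direction in one graph and in opposite directions in the other. Rotational symmetry prevents node colors from recording a direction, so a single loop must visit both parts.

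## 6 Consequences for Loopy Message Passing

The network $r$-ℓMPNN is bounded by $r$-ℓWL and matches it when its functions are injective (Paolino et al., 2024, Theorem 3). Our lower bounds therefore hold for these networks at every width and depth.

**Computational Complexity.** A loopy network that lists polynomially many paths on an $n$-node graph is matched on that graph by $O(\log n)$-WL. The pairs of Cai et al. (1992) resist dimension $\Omega(n)$, so separating them requires $2^{\Omega(n)}$ messages at one node. On the positive side, level $10$ identifies all node-labeled graphs of treewidth two and chordality at most six. For bounded degree, each of its layers uses $O(n)$ messages.

**Limitations.** Theorem 1 concerns the maximum load. The average load can be diluted by adding nodes that lie on no cycle. The theorem counts listed paths, so it is not a time lower bound for implementations that avoid listing them. Theorem 3 does not cover edge labels.

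## 7 Conclusion

Listing $M$ loops per node is worth at most $\log_2M+3$ dimensions of WL, and this is tight up to a constant factor. Short loops give a complete invariant on graphs of treewidth two and bounded chordality, while treewidth three can force loops of linear length. The optimal base of the exponential in Theorems 1 and 2 remains open, as does the optimal level for separating two outerplanar graphs.

# Appendix

## A Preparation for Proofs

A coloring of $G\sqcup H$ is *$r$-stable* if nodes of equal color have the same label, the same multiset of neighbor colors, and the same multiset of words of loops in $\mathcal L_r$. It is *balanced* if each color occurs equally often in $G$ and $H$.

**Lemma 1.** $r$-ℓWL fails to separate $G$ and $H$ if and only if $G\sqcup H$ has a balanced $r$-stable coloring.

*Proof.* If the test fails, take its coloring after the partition of $G\sqcup H$ has stabilized. Conversely, if $c$ is $r$-stable, induction shows that every $c^{(t)}$ is a function of $c$. So if $c$ is balanced, every $c^{(t)}$ is balanced. ∎

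The *$j$-type* of a node in a colored graph is the set of $\mathsf C^j$ formulas with at most one free variable that it satisfies. Two finite graphs realize finitely many types, so each type is defined in both by a single formula. In particular, if $A\equiv_jB$, each $j$-type occurs equally often in $A$ and $B$.

**Lemma 2.** Let $u\in V(A)$ and $u'\in V(B)$ have the same $j$-type.

a) If $j\ge3$, then $(A,u)\equiv_{j-1}(B,u')$.

b) If $u$ is the only node of its type in $A$, then $(A,u)\equiv_j(B,u')$.

*Proof.* Let $U$ be the new mark. For a), take a $\mathsf C^{j-1}$ sentence and replace each atom $U(y)$ by $y=z$, where $z$ is a fresh variable. The result is a $\mathsf C^j$ formula in $z$, on which $u$ and $u'$ agree. For b), note that $u'$ is also unique of its type. Replace $U(y)$ by the formula defining this type, permuting its variables as needed. ∎

## B Appendix for Section 5.1

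### B.1 Proof of Theorem 1

Fix a family $\mathcal P$ from Definition 3. A *member* is an element of some $\mathcal P(v)$. A *prefix* is a single node or a nonempty initial segment of a member. A node $u$ is a *continuation* of a prefix $\mathbf p$ if $\mathbf pu$ is a prefix. Let $\mathrm{Ext}(\mathbf p)$ be the set of members that begin with $\mathbf p$, possibly including $\mathbf p$ itself.

**Lemma 3.** For every $i\ge0$ there are a sentence $\mathrm{done}_i$ and a formula $\mathrm{next}_i(x)$ such that the following holds for every graph $G$ and prefix $\mathbf p=(p_0,\dots,p_i)$. In $(G,\mathbf p)$, the sentence holds exactly when $\mathbf p$ is a member, and the formula defines the continuations of $\mathbf p$. All of them lie in $\mathsf C^2$, except that $\mathrm{next}_0$ may need three variables.

*Proof.* Being unmarked and being adjacent to $p_j$ are two-variable properties. This settles the family of paths. For both loop families, a prefix is a member exactly when $i\ge2$ and $p_i\in\mathcal N(p_0)$. There are no continuations when $i>r$.

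For two-variable formulas $\psi,\theta$, put $W_0(x)=\psi(x)$ and
$$W_{d+1}(x)=\psi(x)\vee\exists y\,\big(E(x,y)\wedge\theta(y)\wedge W_d(y)\big).$$
With variables reused, $W_d$ lies in $\mathsf C^2$. It says that some walk of length at most $d$ leads from $x$ to a node satisfying $\psi$, with all nodes after the first satisfying $\theta$.

*All loops, $1\le i\le r$.* A node $u$ is a continuation exactly when it is an unmarked neighbor of $p_i$ and a walk of length at most $r-i$ leads from $u$ through unmarked nodes to $\mathcal N(p_0)$. Indeed, a shortest such walk is a path and completes a loop.

*Chordless loops, $1\le i\le r$.* A member has no continuation. For other prefixes, add two conditions: $u$ is not adjacent to $p_1,\dots,p_{i-1}$, and the later nodes of the walk are not adjacent to $p_1,\dots,p_i$. These are necessary. They suffice because a shortest such walk is an induced path that meets $\mathcal N(p_0)$ only in its last node.

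*Both loop families, $i=0$.* A shortest cycle through a given edge is chordless, so the two families have the same continuations. These are the nodes $u\in\mathcal N(p_0)$ joined to $\mathcal N(p_0)\setminus\{u\}$ by a walk of length at most $r$ that avoids $p_0$. We express this by $W_r$ while a third variable holds $u$. ∎

The next lemma is the core of the proof. Its size assumption concerns only one of the two prefixes, which is what makes the induction work.

**Lemma 4.** Let $\mathbf p,\mathbf q$ be prefixes with $i+1$ nodes in colored graphs $A,B$. Let $j\ge2$, with $j\ge3$ if $i=0$. Suppose that
$$(A,\mathbf p)\equiv_j(B,\mathbf q)\qquad\text{and}\qquad|\mathrm{Ext}(\mathbf p)|<2^{j-1}.$$
Then there is a bijection $f:\mathrm{Ext}(\mathbf p)\to\mathrm{Ext}(\mathbf q)$ with $(A,\mathbf x)\equiv_2(B,f(\mathbf x))$ for all $\mathbf x$.

*Proof.* Call such a bijection a *matching*. Inverses and compositions of matchings are matchings. We use induction on the number of unmarked nodes, which is the same in both graphs, simultaneously for all $A$, $B$ and $j$.

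By Lemma 3, $\mathbf p$ is a member if and only if $\mathbf q$ is. In that case, match them to each other. The other extensions are partitioned by their next node. If there is no continuation, we are done.

Again by Lemma 3, the continuations form a union of $j$-types, the same ones in $(A,\mathbf p)$ and $(B,\mathbf q)$. Fix one of these types, with node sets $D\subseteq V(A)$ and $D'\subseteq V(B)$. Then $|D|=|D'|$, and it suffices to match the extensions through $D$ with those through $D'$.

Suppose $D=\{u\}$ and $D'=\{u'\}$. Lemma 2b gives $(A,\mathbf pu)\equiv_j(B,\mathbf qu')$, and induction with the same $j$ applies.

Suppose $|D|\ge2$. Every continuation leads to a member, so $|\mathrm{Ext}(\mathbf p)|\ge2$ and hence $j\ge3$. Choose $u_0\in D$ with the fewest extensions. Then
$$|\mathrm{Ext}(\mathbf pu_0)|\le\tfrac12|\mathrm{Ext}(\mathbf p)|<2^{j-2}.$$
By Lemma 2a, $(A,\mathbf pu_0)$ is $\equiv_{j-1}$-equivalent to $(A,\mathbf pu)$ for every $u\in D$, and to $(B,\mathbf qu')$ for every $u'\in D'$. Induction with $j-1$ matches $\mathrm{Ext}(\mathbf pu_0)$ with each of the sets $\mathrm{Ext}(\mathbf pu)$ and $\mathrm{Ext}(\mathbf qu')$. Pair $D$ with $D'$ arbitrarily and compose these matchings. ∎

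*Proof of Theorem 1.* It suffices to treat the marked test. Suppose $G\equiv_kH$ and, by symmetry, that $|\mathcal P(v)|<2^{k-2}$ for all $v\in V(G)$. Color each node by its $k$-type $\tau$. This coloring is balanced. Since its colors are definable, nodes of equal color still have equal $k$-types in the colored graphs.

Let $v\in V(G)$, and let $v'$ be a node of the same color in $G'\in\{G,H\}$. Lemma 2a gives $(G,\tau,v)\equiv_{k-1}(G',\tau,v')$. Lemma 4 with $j=k-1\ge3$ gives a bijection $f:\mathcal P(v)\to\mathcal P(v')$ with
$$(G,\tau,\mathbf x)\equiv_2(G',\tau,f(\mathbf x))\quad\text{for all }\mathbf x\in\mathcal P(v).$$

We claim that every coloring $c^{(t)}$ of the marked test is a function of $\tau$ on $G\sqcup H$. This holds for the labels. If it holds for $t$, the displayed equivalences remain true with $c^{(t)}$ in place of $\tau$. So $v$ and $v'$ receive the same path messages. They receive the same neighbor messages because they have the same type. Every type occurs in $G$, so the claim holds for $t+1$.

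Hence every $c^{(t)}$ is balanced, and the test does not separate $G$ and $H$. ∎

### B.2 Proof of Theorem 2

**The base graph.** We use the following result (Bollobás, 1988). There is $\eta>0$ such that, for every sufficiently large even $N$, some cubic graph $B$ on $N$ nodes has at least $\eta|W|$ edges leaving each node set $W$ with $|W|\le N/2$.

Choose such a graph with $N=O(k)$ and $\eta N>6k$. It is connected. If $S$ is a set of at most $3k$ edges, then $B-S$ has a component with more than $N/2$ nodes. Otherwise, summing over the components would give $2|S|\ge\eta N$. Call this component *large*.

**The construction.** Let $V(B)=\{1,\dots,N\}$, and let $e_v^1,e_v^2,e_v^3$ be the edges at $v$. For $b\in\mathbb F_2^N$, the graph $X(b)$ has the following *classes* of nodes.

- For each edge $e$, a class $L_e=\{(e,0),(e,1)\}$.
- For each $v$, a class $M_v=\{(v,\alpha)\mid\alpha\in\mathbb F_2^3,\ \alpha_1+\alpha_2+\alpha_3=b_v\}$. The node $(v,\alpha)$ is adjacent to $(e_v^i,\alpha_i)$ for $i=1,2,3$.
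- For each $v$, a class $\{w_v\}$. The node $w_v$ is adjacent to all of $L_{e_v^3}\cup L_{e_{v+1}^1}$, with indices modulo $N$.

Number the classes $1,2,\dots$, and attach a pendant path of length $j$ to each node of class $j$. Class nodes now have degree between $3$ and $7$, and the other nodes have degree at most $2$. So 1-WL determines the class of each class node.

Let $\delta_z$ denote the $z$-th unit vector. Put $G=X(0)$ and $H=X(\delta_1)$. Both graphs are connected. They have at most $16N$ edges outside the pendant paths, and hence at most $2^{16N}$ cycles.

**One loop separates the graphs.** Consider the sequence of $6N$ classes obtained by concatenating
$$L_{e_v^1},\ M_v,\ L_{e_v^2},\ M_v,\ L_{e_v^3},\ \{w_v\}\qquad(v=1,\dots,N).$$
A closed walk with this class sequence is specified by arbitrary bits $x_v^1,x_v^2,x_v^3$, which select its nodes in the classes $L_e$. Its two nodes in $M_v$ are then given by
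$$(x_v^1,\ x_v^2,\ b_v+x_v^1+x_v^2)\quad\text{and}\quad(b_v+x_v^2+x_v^3,\ x_v^2,\ x_v^3).$$
Each $M_v$ and each $L_e$ is visited exactly twice. So the walk is a loop if and only if
$$x_v^1+x_v^2+x_v^3=b_v+1\ \text{ for all }v,\qquad x_u^i+x_v^j=1\ \text{ whenever }u\ne v\text{ and }e_u^i=e_v^j.$$
Use the second set of equations to eliminate one bit per edge. The remaining system has the incidence matrix of $B$ as its matrix. As $B$ is connected, the image of that matrix consists of the vectors with coordinate sum zero. Thus a solution exists exactly when $\sum_vb_v=N+|E(B)|$ in $\mathbb F_2$.

This holds for exactly one of $G$ and $H$. Therefore $r$-ℓWL separates them for every $r\ge6N-2$.

**The graphs are $k$-WL equivalent.** We use the bijective $k$-pebble game. In each round, Spoiler lifts one of $k$ pebble pairs, Duplicator names a bijection $V(G)\to V(H)$, and Spoiler places the pair on a node and its image. We have $G\equiv_kH$ exactly when Duplicator can keep the pebbled map a partial isomorphism forever (Hella, 1996).

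Treat each pendant path as part of its class. For $F\in\mathbb F_2^{E(B)}$, let $\partial F\in\mathbb F_2^N$ be its vector of degree parities. Let $\phi_F$ add $F_e$ to every bit associated with $e$, fix each $w_v$, and carry the pendant paths along. It is an isomorphism $X(0)\to X(\partial F)$. If $\partial F=\delta_1+\delta_z$, it restricts to an isomorphism $G-M_z\to H-M_z$.

Set $S(L_e)=\{e\}$, $S(M_v)=\{e_v^1,e_v^2,e_v^3\}$ and $S(\{w_v\})=\emptyset$. Let $S$ be the union of these sets over the pebbled classes. Duplicator maintains $F$ and $z$ such that:

- $\partial F=\delta_1+\delta_z$;
- $z$ lies in the large component of $B-S$;
- the pebbled map agrees with $\phi_F$.

The class $M_z$ is unpebbled, since otherwise $z$ would be isolated in $B-S$. So these conditions give a partial isomorphism. They hold initially with $F=0$ and $z=1$, and lifting a pebble preserves them.

After the lift, choose for each class $K$ a node $z_K$ in the large component of $B-(S\cup S(K))$. This component lies inside the large component of $B-S$, so some path $P_K$ joins $z$ to $z_K$ in $B-S$. Put $F_K=F+P_K$ and map $K$ by $\phi_{F_K}$. Since $K\ne M_{z_K}$, this maps class $K$ of $G$ bijectively onto class $K$ of $H$. Duplicator plays the union of these maps.

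If Spoiler plays in $K$, she continues with $F_K$ and $z_K$. The path $P_K$ avoids $S$, so $\phi_{F_K}$ agrees with $\phi_F$ on the old pebbles. All three conditions are preserved. ∎

### B.3 Proof of Corollary 1

Let $k\ge r+2$. A loop in $\mathcal L_r(v)$ has at most $k$ nodes, so $\mathsf C^k$ can count the loops at $v$ with a given word of $k$-types. The coloring by $k$-types is therefore $r$-stable, and Lemma 1 gives $\kappa(r,M)\le r+2$.

For $k=\lfloor\log_2M\rfloor+3$, we have $k\ge4$ and $2^{k-2}>M$. Theorem 1 gives the other upper bound.

Finally, let $k=\lfloor\min\{r,\log_2M-1\}/C\rfloor$. If $k\ge2$, the graphs of Theorem 2 have load at most $2^{Ck+1}\le M$ and are separated at level $r$. Hence $\kappa(r,M)>k$. If $k<2$, then $\min\{r,\log M\}$ is bounded by a constant, and $\kappa(r,M)\ge2$ suffices. ∎

## C Appendix for Section 5.2

### C.1 Proof of Theorem 3

Let $G$ have treewidth at most two and chordality at most $h$, and let $r+2\ge2h$. Suppose $r$-ℓWL does not separate $G$ from $H$. Fix a balanced $r$-stable coloring $c$ of $U=G\sqcup H$. All isomorphisms in this subsection preserve $c$. We remove one color class at a time, while showing that the colors determine the removed parts.

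**Definition 4.** Let $R\subseteq V(U)$ be a union of color classes.

- A *piece* is a component $K$ of $U-R$. Its *ends* are its neighbors in $R$. The graph $\widehat K$ consists of $K$, its ends, and the edges from $K$ to its ends.
- A *link* is a piece with exactly two ends. A *crossing* of a link $K$ is a path in $\widehat K$ from one end to the other.
- A link $K$ is *reversible* if an automorphism of $\widehat K$ exchanges its ends.

**Definition 5.** The set $R$ is *good* if the following hold.

- **(G1)** Every piece has at most two ends.
- **(G2)** If two pieces $K,K'$ share a color, then $\widehat K\cong\widehat{K'}$.
- **(G3)** Every link $K$ has a *key*. This is a crossing $(a,y,\dots,b)$ of length at most $h$ such that, unless $K$ is reversible, either $c(a)\ne c(b)$ or $b$ has no neighbor of color $c(y)$ in $K$.

Thus, in an irreversible link, no crossing from $b$ to $a$ has the same word as the key.

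Fix a good set $R$. Its *torso* $T$ is the simple graph on $R$ in which $a,b$ are adjacent if they are adjacent in $U$ or are the ends of a link. For an edge $ab$ of $T$, the *bundle* $B(a,b)$ is the subgraph of $U$ induced by $a$, $b$ and all links with these ends. Its nodes other than $a,b$ are *inner*.

We write $B(a,b)\cong B(a',b')$ if some isomorphism sends $a$ to $a'$ and $b$ to $b'$, and call the resulting classes *bundle types*. Any isomorphism of bundles maps ends to ends and links to links, because colors determine membership in $R$.

**Lemma 5.** If two links $K,K'$ share a color, then an isomorphism between their bundles maps $K$ to $K'$.

*Proof.* Let $(a,y,\dots,b)$ be a key of $K$, with word $\alpha$. By (G2), there is an isomorphism $\varphi:\widehat K\to\widehat{K'}$. Let $a',y',b'$ be the images of $a,y,b$.

Let $\beta$ be the word of a path of length between $1$ and $h$ whose endpoints, and no other nodes, lie in $R$. Let $q_{ab}(\beta)$ count the paths from $a$ to $b$ with word $\beta$ that avoid $K$. Such a path is either the edge $ab$ or a crossing of another link in the bundle. Define $q_{ba}$ likewise, and define $q_{a'b'},q_{b'a'}$ using $K'$.

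Count the pairs $(P,Q)$ of paths such that:

- $P$ has word $\alpha$ and second node $y$;
- $Q$ has word $\beta$;
- the paths have the same first node and the same last node, and no other node in common.

If the end colors of $\alpha$ and $\beta$ disagree, there are no such pairs. Otherwise, following $P$ from $y$ and returning along $Q$ identifies the pairs with the loops at $y$ that have one particular word. These loops have at most $2h\le r+2$ nodes. By stability, the count is the same for $y$ and $y'$.

Every such $P$ is a crossing of $K$. The pairs in which $Q$ also crosses $K$ correspond under $\varphi$ to the analogous pairs for $K'$. Subtracting them gives
$$s\,q_{ab}(\beta)+t\,q_{ba}(\beta)=s\,q_{a'b'}(\beta)+t\,q_{b'a'}(\beta).\tag{1}$$
Here $s\ge1$ and $t\ge0$ count the choices of $P$ that start at $a$ and at $b$, respectively.

We claim that $q_{ab}=q_{a'b'}$ implies that $\varphi$ extends to the bundles. For each isomorphism type $\sigma$ of a link with ordered ends, read a key from the first end to the second, and call the resulting word $\beta_\sigma$. Suppose a link has a crossing with this word from its first end to its second. By (G2), it has type $\sigma$ or the reversed type. If these types differ, (G3) excludes the reversed one.

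Consequently, $q_{ab}(\beta_\sigma)$ is a positive constant, depending only on $\sigma$, times the number of links of type $\sigma$ in $B(a,b)$ other than $K$. The word $(c(a),c(b))$ detects the edge $ab$. This proves the claim. There are now three cases.

*Case 1: $K$ is irreversible.* Then $t=0$ by (G3), and (1) gives $q_{ab}=q_{a'b'}$.

*Case 2: all links of both bundles are reversible.* Then $q_{ab}=q_{ba}$ and $q_{a'b'}=q_{b'a'}$. Again (1) gives $q_{ab}=q_{a'b'}$.

*Case 3: $K$ is reversible, and one of the bundles contains an irreversible link $L$.* Apply (1) to the word $\beta_\sigma$ of $L$. Since $s\ge1$, both sides are positive, so the other bundle contains a link that shares a color with $L$. Case 1, applied to these two links, gives an isomorphism $\psi$ from the bundle of $K$ to that of $K'$. The links $\psi(K)$ and $K'$ share a color, have the same ends, and are reversible. If they are distinct, an automorphism of their bundle therefore exchanges them and fixes all other nodes. Compose $\psi$ with this automorphism. ∎

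**Lemma 6.** The color of $v\in R$ determines the multiset of isomorphism types of the graphs $\widehat K$ whose only end is $v$. It also determines the multiset of types of the bundles $B(v,u)$, where $u$ ranges over the neighbors of $v$ in $T$.

*Proof.* By (G2), the colors of a one-ended piece occur only in copies of that piece. Each copy gives its end the same positive number of neighbors with these colors. Neighbor counts thus prove the first statement.

Next, fix a bundle $B=B(a,b)$ that contains a link and has $c(a)=c(v)$. By (G2) and Lemma 5, its inner colors occur only in copies of $B$. For an inner color $\gamma$, let $d_a(\gamma)$ and $d_b(\gamma)$ count the neighbors of that color of $a$ and $b$ within $B$. Let $n_+$ and $n_-$ count the nodes $u$ with $B(v,u)\cong B(a,b)$ and $B(v,u)\cong B(b,a)$, respectively.

If $c(a)\ne c(b)$ or $B(a,b)\cong B(b,a)$, then $v$ has exactly $n_+d_a(\gamma)$ neighbors of color $\gamma$. Any color with $d_a(\gamma)>0$ determines $n_+$.

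Otherwise, $v$ has $n_+d_a(\gamma)+n_-d_b(\gamma)$ such neighbors, and $B$ contains an irreversible link $L$. By symmetry, assume that its key begins with $(a,y)$, and take $\gamma=c(y)$. We claim that $d_b(\gamma)=0$. If $b$ had a neighbor of color $\gamma$ in a link $L'$ of $B$, Lemma 5 would give an automorphism of $B$ mapping $L$ to $L'$. It must fix both ends. So $b$ would have such a neighbor in $L$, contrary to (G3). Thus $\gamma$ determines $n_+$, and any color with $d_b>0$ then determines $n_-$.

The remaining bundles are single edges. To count them, take the neighbors of $v$ in $R$ of each color and subtract those accounted for by bundles with links. ∎

**Lemma 7.** Every nonempty good set $R$ contains a color class $C$ such that $R\setminus C$ is good.

*Proof.* We use two observations about cycles. First, a cycle of $U$ with exactly $j\ge3$ nodes in $R$ visits them along a $j$-cycle of $T$. Second, given an induced cycle of $T$, replace each edge by a shortest path between its ends in its bundle. The result is an induced cycle of $U$, which we call a *lift*. A lift in $G$ has length at most $h$.

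The part of $T$ in $G$ is nonempty because $c$ is balanced. It is a minor of $G$, so it has treewidth at most two. It therefore has a node $x$ that either has degree at most one, or has degree two and lies on a cycle. Indeed, if the minimum degree is at least two, take an end block. This block is a 2-connected partial 2-tree, so at least two of its nodes have degree two within it, and one of them is not a cut node.

Let $C$ be the color class of $x$. By Lemma 6, all nodes of $C$ have the same degree in $T$ and the same number $d\in\{0,1,2\}$ of $T$-neighbors in $C$.

Passing to $R\setminus C$ leaves the pieces with no end in $C$ unchanged. It creates one new piece for each component $D$ of $T[C]$, consisting of $D$ and all old pieces with an end in $D$. By (G2), no unchanged piece shares a color with a new one.

For a new piece $K$, the graph $\widehat K$ is the union of $D$ with the bundles and one-ended pieces at the nodes of $D$. It suffices to show that all these graphs are isomorphic, that they have at most two ends, and that the one containing $x$ has a key if it is a link.

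*Case $d=2$.* Each $D$ is a cycle and a component of $T$, so the new pieces have no ends. Suppose the cycle containing $x$ has $j$ nodes. Its lift has length at most $h$. By stability, every node of $C$ lies on a cycle of $U$ with exactly $j$ nodes in $R$. Hence every $D$ has $j$ nodes.

Walk around two such cycles, starting along bundles of the same type. Every node of $C$ has the same two-element multiset of outgoing bundle types. At each step, the type leading back determines the type leading on. The walks therefore see the same sequence of types, and both close after $j$ steps. Lemma 6 matches the one-ended pieces, so the new pieces are isomorphic.

*Case $d=1$.* Each $D$ is a pair $\{u,u^*\}$. By Lemma 6, the type of $B(u,u^*)$ is the same for all $u\in C$. In particular, $B(u,u^*)\cong B(u^*,u)$. If the degree in $T$ is one, the new pieces are isomorphic and have no ends.

Otherwise, $u$ and $u^*$ have further neighbors $a$ and $b$ in $T$. The bundles $B(u,a)$ and $B(u^*,b)$ have a common type, independent of $D$. Let $\rho$ be the sum, over these three bundles, of the distance between the ends within the bundle. A shortest cycle of $T$ through $x$ is induced and uses the three edges at the pair containing $x$. Its lift shows that $\rho\le h$.

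If $a=b$ for some $D$, the resulting triangle lifts to a cycle of length $\rho$ with exactly three nodes in $R$. By stability, every node of $C$ then lies on a triangle of $T$, so $a=b$ for every $D$. Thus either all new pieces have one end or all have two, and in both cases they are isomorphic. If they have two ends, they are reversible and have a key of length $\rho$.

*Case $d=0$.* Each $D$ is a single node with at most two neighbors in $T$. Lemma 6 shows that the new pieces are isomorphic. It remains to find a key when $x$ has two neighbors $a,b$ in $T$.

Concatenate shortest paths in $B(a,x)$ and $B(x,b)$ to obtain a crossing $P$. Lifting a shortest cycle of $T$ through $x$ shows that $P$ has length at most $h$. If $c(a)\ne c(b)$, then $P$ is a key. If $B(x,a)\cong B(x,b)$, the new link is reversible, and $P$ is again a key.

In the remaining case, $c(a)=c(b)\ne c(x)$ and there is no isomorphism between the two bundles, since it would have to fix $x$. By Lemma 5, they share no inner color. So any crossing of length at most $h$ whose second node is an inner node of one of these bundles is a key.

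If $P\ne(a,x,b)$, then $P$ or its reverse has this property. If $P=(a,x,b)$, then both $ax$ and $xb$ are edges. Since the bundles differ, one of them, say $B(a,x)$, contains a link. A shortest crossing of this link forms an induced cycle of $G$ with the edge $ax$, so it has length at most $h-1$. Following it from $a$ to $x$ and then stepping to $b$ gives a key. ∎

*Proof of Theorem 3.* The set $V(U)$ is good, since it has no pieces. Repeated application of Lemma 7 shows that $\emptyset$ is good. Its pieces are the components of $U$, so components that share a color are isomorphic. Since $c$ is balanced, each colored isomorphism type of component occurs equally often in $G$ and $H$. Hence $G\cong H$. ∎

### C.2 Proof of Theorem 4

Both parts use one construction. Fix $h\ge3$ and $m\ge1$. The *tube* has nodes $a_{i,j}$ for $i\in\mathbb Z_3$ and $1\le j\le m$. Each layer $j$ is a triangle, and $a_{i,j}$ is adjacent to $a_{i,j+1}$ for $j<m$.

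A *cap of sign $\varepsilon\in\{+1,-1\}$* on layer $j$ adds the following for each $i\in\mathbb Z_3$:

- a new node $x_i$, adjacent to $a_{i,j}$ and $a_{i+\varepsilon,j}$;
- a path of length $h-1$ from $a_{i,j}$ to $x_i$, with new inner nodes.

We call this path a *handle*, with *foot* $a_{i,j}$ and *tip* $x_i$. Let $G^\varepsilon$ be the tube with a first cap of sign $+1$ on layer $1$ and a second cap of sign $\varepsilon$ on layer $m$. It has $3m+6(h-1)$ nodes.

**Lemma 8.** $r$-ℓWL separates $G^+$ and $G^-$ if and only if $r\ge2h+2m-4$. The same holds when loops are annotated with their chords.

*Proof.* Suppose $r+2<2h+2m-2$. In both graphs, color tube nodes by their layer, and the other nodes by their cap and their position along the handle. This coloring is balanced, and nodes of equal color have the same multiset of neighbor colors. In each graph, the shift $i\mapsto i+1$ is an automorphism that is transitive on every color class.

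Let $Z_1$ and $Z_2$ be the sets of inner handle nodes of the first and second cap. There are two color-preserving isomorphisms.

- $G^+-Z_2\to G^--Z_2$ sends each $x_i$ of the second cap to $x_{i+1}$ and fixes everything else.
- $G^+-Z_1\to G^--Z_1$ applies $i\mapsto-i$ to the tube and the second cap, and sends each $x_i$ of the first cap to $x_{-i-1}$.

A cycle that meets both $Z_1$ and $Z_2$ contains a whole handle of each cap and one more edge at each of their tips. It also passes between each pair of consecutive layers at least twice. Its length is thus at least $2h+2(m-1)>r+2$.

So every loop in $\mathcal L_r$ avoids $Z_1$ or $Z_2$, and its word shows which. The corresponding isomorphism and the shifts show that all nodes of a given color, in both graphs, have equally many loops with that word. These maps also preserve chords. Lemma 1, whose proof applies equally to annotated words, shows that the graphs are not separated.

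Now suppose $r+2\ge2h+2m-2$. Degrees distinguish inner handle nodes, tips and tube nodes. Consider cycles made of two handles and two disjoint paths of $m$ tube nodes each, where one path joins the feet and the ends of the other are adjacent to the tips. Such a cycle has length $2h+2m-2$ and is recognized by its sequence of degrees.

The graph $G^+$ has such a cycle: take the two handles with index $0$ and the tube paths with indices $0$ and $1$.

Suppose $G^-$ had one. Its handles cannot belong to the same cap. For $m=1$, they would have the same foot. For $m\ge2$, the ends of the two paths would be four distinct nodes in one layer. Hence both paths run from layer $1$ to layer $m$, and each keeps its index because it has only $m$ nodes. If the feet are $a_{i,1}$ and $a_{i,m}$, the other path must have ends $a_{i+1,1}$ and $a_{i-1,m}$. These indices differ in $\mathbb Z_3$, a contradiction. So the graphs are separated. ∎

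*Proof of Theorem 4.* When two graphs are glued along a clique, the treewidth and the chordality of the result are the maxima of those of the two parts.

For i), take $m=1$. The graphs are obtained by gluing triangles and $h$-cycles along edges, so they have treewidth two and chordality $h$. Lemma 8 gives the threshold $2h-2$.

For ii), take $h=3$ and $m=(n-12)/3\ge2$. The graphs are obtained by gluing triangular prisms along triangles and then attaching triangles along edges. They have treewidth three, chordality four and maximum degree six. Drawing the layers as nested triangles shows that they are planar. Lemma 8 gives the threshold $2m+2=2n/3-6$.

It remains to bound the load. Let $m'=\lfloor2m/3\rfloor$, and assume $m'\ge2$. Every cycle in the first $m'$ layers of the tube has at most $2m\le r+2$ nodes. Start with the edge $a_{0,1}a_{1,1}$ and extend both ends down the tube. In each of the layers $2,\dots,m'-1$ there are three choices: both ends go straight, or one of the two first moves to the unused node of that layer. Join the ends in layer $m'$. This produces $3^{m'-2}=2^{\Omega(n)}$ distinct cycles through $a_{0,1}$. ∎
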